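# The Limits of Local Dissipativity Analysis for Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searches for storage functions give upper bounds on the gain of a nonlinear system and inner approximations of its set of QSR supply rates. We determine what these gains and sets can be, for systems with amplitude-bounded inputs that are exponentially stable on an invariant cube. First, we characterize the possible sets of supply rates up to their boundary. Every open convex cone meeting two elementary necessary conditions occurs for a polynomial system, not affine in the input, whose dimension and degree depend only on the numbers of inputs and outputs. We also determine which cones occur with rational coefficients. Second, we compare the $\mathcal L_2$ gain from rest with the gain over all initial states. For polynomial systems with rational coefficients, the possible pairs are exactly those $0\le a\le b$ with $a$ computable from below and $b$ computable from above. All of them occur for control affine systems of one fixed dimension and degree. Hence no algorithm approximates either gain within any constant factor on this class. Piecewise affine storage functions with a quadratic term approach the second gain, but the number of simplices they need has no computable bound.

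## 1 Introduction

Compositional stability analysis describes each subsystem by the quadratic supply rates for which it is dissipative [2, 3]. For a linear system, these supply rates are described by a linear matrix inequality (LMI), and the gain can be computed exactly [4]. For a nonlinear system, one searches for a storage function in a parameterized family, such as polynomials [5] or continuous piecewise affine (CPA) functions [1].

Strong and Bridgeman [1] give a convex program that selects a supply rate and a CPA storage function together on a compact invariant region. Their feasibility guarantees assume a strictness margin and a storage function with bounded second derivatives. In their pendulum example, refinement lowers the certified gain to about $2.2$, while the analytical value is $1$. Two questions follow. Can one tell when a refinement is close to the true answer? And what does the set of supply rates being approximated look like?

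Earlier negative results do not answer these questions. Stability is undecidable for discrete-time piecewise affine maps [6] and for neural network feedback loops [7], but those models are not smooth, and in dissipativity analysis stability is usually known. Polynomial flows on spheres can simulate Turing machines [8], but that concerns individual trajectories. Polynomial Lyapunov functions can need exponential degree [9], which leaves computability open. The closest classifications come from symbolic dynamics. Entropies of multidimensional shifts of finite type are exactly the nonnegative numbers computable from above [10], and every compact convex set is a generalized rotation set [11]. We obtain classifications of this kind for stable polynomial control systems.

### Contributions

Theorem 8 characterizes the interiors of the sets of supply rates of stable systems, in the sense of Definition 1. The answer is the same for $\mathcal C^2$ systems and for polynomial systems of fixed size. Theorem 9 characterizes the possible gains of stable polynomial systems with rational coefficients, and realizes them within the control affine class of [1]. Corollary 11 deduces that no general analysis method has a stopping rule or a computable mesh bound.

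Section 3 develops the two encodings behind these results. Section 4 proves the classifications, and Section 5 draws the consequences for algorithms. Section 6 gives two examples, one of which shows that no finite LMI need describe the supply rates of a control affine system.

### Notation

The Euclidean norm is $|\cdot|$, and $X^\circ$ is the interior of $X$. A polynomial, matrix or polynomial system is *rational* if its coefficients are rational. The letter $C$ denotes a constant that may change from line to line.

## 2 Problem Statement and Background

We consider

$$\dot x=F(x,u),\qquad y=H(x,u),\qquad x\in\Omega=[-1,1]^n,\quad u\in U=[-1,1]^m,\quad y\in\mathbb R^p, \tag{1}$$

where $F,H\in\mathcal C^2$, $F(0,0)=0$ and $H(0,0)=0$. Inputs are measurable. The system is control affine if $F$ and $H$ are affine in $u$.

### 2.1 Local dissipativity

**Definition 1.** System (1) is *stable* if $\Omega$ is invariant under all inputs with values in $U$, and there are $C,c>0$ such that unforced trajectories in $\Omega$ satisfy $|x(t)|\le Ce^{-ct}|x(0)|$.

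Every system constructed below satisfies

$$x^\top F(x,0)\le -c|x|^2\quad\text{on }\Omega \tag{2}$$

for some $c>0$. The difficulty therefore never lies in verifying stability.

**Definition 2.** Let $\mathcal D$ be the convex cone of supply rates $w(u,y)=y^\top\mathbf Qy+2y^\top\mathbf Su+u^\top\mathbf Ru$ for which some $\beta$ satisfies $\int_0^Tw\,dt\ge-\beta$ for all trajectories in $\Omega$ and all $T\ge0$. The *gain on $\Omega$* and the *gain from rest* are

$$\gamma_\Omega=\inf\{\gamma>0:\gamma^2|u|^2-|y|^2\in\mathcal D\},\qquad \gamma_0=\sup_{x(0)=0,\ u,\ T}\frac{\|y\|_{\mathcal L_2[0,T]}}{\|u\|_{\mathcal L_2[0,T]}}.$$

This is the local dissipativity of a family of mappings in [1], with amplitude-bounded inputs and a common bias. Storage functions on $\Omega$ bound $\gamma_\Omega$ from above. Experiments from rest bound $\gamma_0$ from below.

**Lemma 3.** *Let (1) be stable.*

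*(a) There is $M$ such that $\int_0^T|x|^2\le M\big(|x(0)|^2+\int_0^T|u|^2\big)$ along all trajectories.*

*(b) Let $g$ be continuous with $|g(x,u)|\le C|(x,u)|^2$, and suppose $\int_0^Tg\ge-\beta$ along all trajectories. Then $\int_0^\infty g\ge0$ whenever $x(0)=0$ and $u$ has bounded support. In particular, $\gamma_0\le\gamma_\Omega$.*

*Proof.* (a) Choose $\tau$ with $Ce^{-c\tau}\le\frac12$. Gronwall's inequality gives $|x(t+s)|\le Ce^{-cs}|x(t)|+C'\|u\|_{\mathcal L_2[t,t+\tau]}$ for $0\le s\le\tau$. Square and sum over consecutive intervals of length $\tau$.

(b) Suppose the integral equals $-4\eta<0$. Choose $T$ beyond the support of $u$ with $\int_0^Tg<-2\eta$ and $CM|x(T)|^2<\eta$. Both inequalities persist for initial states in a small ball. After time $T$, apply zero input until the state is in that ball. By (a), this adds at most $\eta$. Repeating the cycle drives $\int g$ to $-\infty$, a contradiction. For the last claim, take $g=\gamma^2|u|^2-|y|^2$ and truncate the input. ∎

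### 2.2 Computability and relaxation

A set is *enumerable* if an algorithm lists its elements, and an *index* is a code for that algorithm. A real number is *computable from below* (respectively *above*) if the rationals below (above) it are enumerable. Let $B_1,B_2,\dots$ list the open balls with rational center in $[-1,1]^d$ and rational radius in $(0,1]$. A subset of $[-1,1]^d$ is *effectively closed* if it is obtained by removing an enumerable family of these balls.

We use four standard facts.

- **Tarski–Seidenberg [12].** First-order statements about the reals, built from rational polynomial inequalities, are decidable. The sets they define are semialgebraic.
- **Davis–Putnam–Robinson–Matiyasevich [13].** There is an integer polynomial $P(e;n_1,\dots,n_h)$ such that the enumerable subset of $\mathbb Z^2$ with index $e$ is the set of $(n_1,n_2)$ for which $P=0$ has an integer solution $n_3,\dots,n_h$.
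- **Inseparability [14].** No decidable set contains all Turing machines that halt with output $0$ and none that halt with output $1$.
- **Relaxation [15].** Let $u_1,\dots,u_J\in U$, and let $\lambda_j(t)\ge0$ be continuous with sum $1$. On $[0,T]$, a solution of $\dot x=\sum_j\lambda_jF(x,u_j)$ is a uniform limit of trajectories of (1) with the same initial state. Along them, $\int g\to\int\sum_j\lambda_jg(x,u_j)$ for every continuous $g$.

## 3 Polynomial encodings

### 3.1 Encoding closed sets

The first tool is one polynomial constraint that a bounded curve can satisfy forever exactly when a parameter lies in a prescribed closed set.

**Theorem 4.** *For every $d$ there are $N$, $\Lambda_0$ and a rational polynomial $\Pi(\theta,z,q,\dot q)\ge0$ on $\mathbb R\times\mathbb R^d\times\mathbb R^N\times\mathbb R^N$, with $\Pi(\theta,z,0,0)\ge1$, such that every closed $E\subset[-1,1]^d$ has a code $\theta\in[0,1]$ with the following properties.*

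*(i) For every $\mathcal C^2$ curve $z:[0,\infty)\to E$ with $|\dot z|,|\ddot z|\le1$, there is a $\mathcal C^2$ curve $q$ with $|q|,|\dot q|,|\ddot q|\le\Lambda_0$ and $\Pi(\theta,z,q,\dot q)\equiv0$.*

*(ii) Let $z_j,q_j$ be curves on $[0,\tau_j]$ with $\tau_j\to\infty$. Suppose that $z_j$ tends uniformly to a constant $z\in[-1,1]^d$, that $q_j,\dot q_j$ are uniformly bounded and uniformly Lipschitz, and that $\int_0^{\tau_j}\Pi(\theta,z_j,q_j,\dot q_j)\,dt\to0$. Then $z\in E$.*

*If $E$ is effectively closed, a rational code can be computed from an index of $E$.*

The difficulty is that (ii) prescribes no initial condition, so a simulated computation may start in a corrupted state. Step 2 below handles this by Hooper's idea of recursive restarts [16], in the reversible style of [17, 18]. Storing stacks in real numbers is standard [6].

*Proof.* A *program* is a finite directed graph with finitely many registers in $[0,1]$ and read-only parameters $\theta,z$. Each edge carries one of two instructions:

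- an invertible rational affine map of one register, permitted if the result lies in $[0,1]$;
- a *guard*, which is a nonstrict rational polynomial inequality in $\theta$, $z$ and the registers.

A *configuration* consists of a node and register values. A *run* is a sequence of permitted steps.

A register can act as a stack over $\{0,\dots,\sigma-1\}$. Pushing $s$ is the map $c\mapsto(c+2s)/(2\sigma-1)$, and popping is its inverse. These maps have disjoint ranges, so guards can test the top symbol. A register can also be *loaded*: $j$ applications of the maps $c\mapsto c/2$ and $c\mapsto(c+1)/2$ bring it within $2^{-j}$ of any chosen rational in $[0,1]$, whatever it held before.

**Step 1: a test from a start node.** Let $\theta=\sum_i2\theta_i3^{-i}$, where the bits $\theta_i$ consist of $e$ ones, a zero, and then an arbitrary sequence $O$. Let $E_\theta$ be the cube minus the balls listed by the $e$-th Turing machine with oracle $O$. Every closed set has this form, since $O$ can name the balls that miss it. An effectively closed set is obtained with $O=00\cdots$, that is, with $\theta=1-3^{-e}$.

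Define a program $\mathcal P$ with a start node as follows. It pushes bottom markers on two stacks and uses them to simulate a Turing machine. To read the next bit of $\theta$, it loads a register into the appropriate gap of the Cantor set and compares it with $\theta$. It runs through all pairs $(B,j)$, where $B$ is a listed ball and $j\ge1$. For each pair, it loads $d+1$ registers with the center and radius of a ball that lies inside $B$ and contains the concentric copy of $B$ scaled by $1-2^{-j}$. It then passes a guard stating that $z$ is outside this open ball. If the list is empty, the simulation simply continues forever.

The sequence of edges attempted depends only on $\theta$. If $z\in E_\theta$, the run never blocks. If $z\notin E_\theta$, there is $T$ such that every run from the start node has at most $T$ steps, whatever the initial register values.

**Step 2: a test from every configuration.** Add stacks $S_0,S_1$ over $\{1,\#\}$, a history stack $S_2$, and a return stack. Let $\mathcal P'$ implement the following procedure for $i\in\{0,1\}$.

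> RUN$(i)$:
> 1. Push $\#$ on $S_{1-i}$.
> 2. While $S_i$ has top $1$: pop $S_i$; RUN$(1-i)$; push $1$ on $S_{1-i}$; take one step of $\mathcal P$ and push its edge on $S_2$.
> 3. While $S_{1-i}$ has top $1$: pop an edge from $S_2$ and undo it; pop $S_{1-i}$; RUN$(1-i)$; push $1$ on $S_i$.
> 4. Pop $\#$ from $S_{1-i}$ and return.

A loop ends only on seeing $\#$. Undoing an edge applies the inverse map, or does nothing for a guard. A call saves the return line and the current node of $\mathcal P$, flips $i$, and resets that node to the start node. A return restores the saved items and flips $i$. Thus $\mathcal P'$ has finitely many nodes.

The *budget* of a call RUN$(i)$ is the number of ones on top of $S_i$ at entry, possibly infinite. A call with finite budget $b$ makes subcalls with budgets $0,\dots,b-1$ and then $b-1,\dots,0$. By induction on $b$, it either blocks or returns with every register restored. Consequently, line 2 of any call executes a run of $\mathcal P$ from its start node, with as many steps as the budget, unless it blocks.

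Start RUN$(0)$ with infinite budget. This gives one infinite run that is valid for every $z\in E_\theta$.

Now let $z\notin E_\theta$, and suppose that some configuration has an infinite run. Every call made during that run has budget at most $T$, so it returns and changes nothing. Consider the calls that were already open at time zero, starting with the innermost.

In any of them, each full pass through line 2 raises the budget of the next subcall, so line 2 ends. In line 3, the first new subcall has budget at most $T$ and later budgets decrease, so line 3 also ends. Since the run is infinite, infinitely many of these calls return in turn. Let $b_j$ be the number of ones on top of the budget stack of the $j$-th one when it returns.

The next open call, RUN$(i)$ say, resumes with $b_j$ ones on top of $S_{1-i}$. It pushes one more $1$, on $S_{1-i}$ if it is in line 2 and on $S_i$ if it is in line 3. Line 3 then moves all the ones on top of $S_{1-i}$ to $S_i$. Hence $b_{j+1}\ge b_j+1$. Once $b_j\ge T+2$, line 3 makes a call with budget greater than $T$, a contradiction.

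So $\mathcal P'$ has an infinite run if and only if $z\in E_\theta$.

**Step 3: continuous time.** Label the nodes by rationals, so that a configuration is a vector $c$. A step $c\to c'$ along a given edge is described by affine equations and polynomial inequalities $g_k\ge0$. Replace each inequality by the equation $g_k^5=s_k^2$. Sum the squared residuals, and multiply these sums over all edges. This gives a rational polynomial $\Theta(c,c',s)\ge0$, depending also on $\theta,z$, that vanishes for some $s$ exactly when $c\to c'$ is permitted.

Let $q=(o,\hat o,c,c',s)$ with $o,\hat o\in\mathbb R^2$. Let $\sigma_1,\dots,\sigma_4\in\{\pm1\}^2$ be the sign patterns of the four quadrants in counterclockwise order. Set $\Pi=\Pi_1\Pi_2\Pi_3\Pi_4$, where

$$\Pi_j=(|o|^2-1)^2+(\dot o_1+o_2)^2+(\dot o_2-o_1)^2+\sum_{i=1}^2(\sigma_{j,i}o_i^5-\hat o_i^2)^2+\Psi_j,$$

$$\begin{aligned}\Psi_1&=|\dot c|^2+|\dot c'|^2+\Theta(c,c',s),&\Psi_2&=|\dot c'|^2,\\ \Psi_3&=|\dot c|^2+|\dot c'|^2+\Theta(c',c,s),&\Psi_4&=|\dot c|^2.\end{aligned}$$

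Each factor is at least $1$ at $q=\dot q=0$.

For (ii), the Arzelà–Ascoli theorem gives a $\mathcal C^1$ curve on $[0,\infty)$ with $\Pi(\theta,z,q,\dot q)\equiv0$. Its clock $o$ turns around the unit circle at unit speed. In the $j$-th open quadrant, only $\Pi_j$ can vanish. So $c\to c'$ is a step, then $c'$ is held while $c$ changes, then $c'\to c$ is a step, and so on. This is an infinite run, so $z\in E_\theta$.

For (i), follow the infinite run that is valid for all $z\in E_\theta$. Take $\hat o_i=|o_i|^{5/2}$. In the first and third quadrants, take $s_k=g_k^{5/2}$, evaluated at $z(t)$. These formulas are $\mathcal C^2$ at all times, since $z(t)\in E_\theta$. In the other two quadrants, blend the old and new values of the free variables with a fixed smooth cutoff. The resulting bounds depend only on $d$. ∎

### 3.2 Encoding suprema

The second tool combines Richardson's use of sines to detect integers [19] with a linear representation.

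**Lemma 5.** *There are rational matrices $A_1,\dots,A_k$ and a smooth vector function $\psi$ on $\mathbb R^k$, with $\partial_j\psi=A_j\psi$ and $\psi(0)$ rational, that have the following property. For every $a>0$ computable from below, there are rational vectors $\ell_0,\ell_1$ with*

$$\ell_0^\top\psi>0,\qquad|\ell_1^\top\psi|\le a\,\ell_0^\top\psi,\qquad\sup\frac{\ell_1^\top\psi}{\ell_0^\top\psi}=a .$$

*They can be computed from an index of $a$ and a rational $a_0\in(0,a]$.*

*Proof.* The integer pairs with $n_1\ge0$, $n_2\ge2$ and $(n_1+1)/(n_2-1)<a$ form an enumerable set. Let $e$ be its index. Let $\hat P(\alpha_0,\dots,\alpha_h)$ be the homogenization of $P(e;\cdot)$ to the degree $\delta=\deg P$, with homogenizing variable $\alpha_0$. For a large integer $K$, put

$$\Xi(\alpha,s)=\big((\alpha_0-3)^2+s^2-1\big)^2+4\hat P(\alpha)^2+K(1+|\alpha|^2)^{\delta}\sum_{j=0}^h\sin^2\alpha_j .$$

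Each integer solution gives a zero of $\Xi$ with $\alpha=\pi(1,n_1,\dots,n_h)$.

Conversely, suppose $\Xi<1$, and let $n$ be an integer vector nearest to $\alpha/\pi$. The first term gives $|\alpha_0-3|<\sqrt2$, so $n_0=1$. Also $|\alpha_j-\pi n_j|\le\frac\pi2|\sin\alpha_j|$. The mean value theorem therefore gives $|\hat P(\pi n)-\hat P(\alpha)|<\frac12$, for a $K$ computable from the coefficients of $\hat P$. Thus $\pi^\delta|\hat P(n)|<1$, so $\hat P(n)=0$. It follows that $|\alpha_1/\alpha_2|<a$.

Define

$$\Phi_1=\alpha_1\alpha_2,\qquad\Phi_0=1+\alpha_2^2+a_0^{-1}(\alpha_1^2+\alpha_2^2)\,\Xi .$$

Then $|\Phi_1|\le a\Phi_0$, both where $\Xi<1$ and where $\Xi\ge1$. At the zeros above, $\Phi_1/\Phi_0=\pi^2n_1n_2/(1+\pi^2n_2^2)$, which has supremum $a$.

Let $\psi$ list the monomials in $(\alpha,s)$ of degree at most $2\delta+6$, each multiplied by $1$, $\cos2\alpha_j$ or $\sin2\alpha_j$. Their rational span is closed under differentiation and contains $\Phi_0$ and $\Phi_1$. ∎

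## 4 Local dissipativity analysis

### 4.1 Storage function conditions

**Definition 6.** A *certificate* for $w$ consists of $\epsilon>0$ and a function $V(x)=x^\top\mathbf Px+W(x)$. Here $W$ is CPA on the standard triangulation of a uniform grid in $\Omega$ and vanishes near the origin. On every closed simplex $\sigma$, we require

$$(2\mathbf Px+\nabla W|_\sigma)^\top F(x,u)\le w(u,H(x,u))-\epsilon|(x,u)|^2\qquad(x\in\sigma,\ u\in U). \tag{3}$$

Adding a constant makes $V$ nonnegative.

**Theorem 7.** *For a stable system, $w\in\mathcal D^\circ$ if and only if $w$ has a certificate. The certificate can be taken rational.*

This result supplies the necessity halves of the two classifications. Its proof, in Appendix A, uses Willems' required supply [2], smoothing in the spirit of [20], and CPA interpolation as in [1, 21]. For a rational system, (3) is decidable. Trying all rational certificates therefore lists the rational elements of $\mathcal D^\circ$.

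### 4.2 The possible sets of supply rates

**Theorem 8.** *Let $\mathcal K$ be an open convex cone of quadratic forms on $\mathbb R^m\times\mathbb R^p$. Then $\mathcal K=\mathcal D^\circ$ for some stable system if and only if*

1. *$\mathcal K$ contains $|u|^2$ and all positive definite forms, and*
2. *there is a matrix $\mathbf D$ with $w(u,\mathbf Du)\ge0$ for all $w\in\mathcal K$ and all $u$.*

*The system can be chosen polynomial and satisfying (2), with dimension and degree depending only on $m$ and $p$. It can be chosen rational if and only if, in addition, $\mathbf D$ can be chosen rational and the rational elements of $\mathcal K$ are enumerable.*

The construction stores a candidate input–output covariance in part of the state. The candidate decays unless the input keeps proving, through Theorem 4, that it is compatible with $\mathcal K$.

*Proof.* **Necessity.** Positive definite forms clearly lie in $\mathcal D^\circ$. So does $|u|^2$, because Lemma 3(a) gives $\int|y|^2\le C(1+\int|u|^2)$. For $w\in\mathcal D^\circ$, inequality (3) at $x=0$ gives $w(u,H(0,u))\ge0$. Scaling $u$ to zero gives condition 2 with $\mathbf D=\partial_uH(0,0)$. For a rational system this matrix is rational, and enumerability was noted after Theorem 7.

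**Construction.** Let $k=m+p$. By condition 1, $\gamma^2|u|^2-|y|^2\in\mathcal K$ for some $\gamma>0$. Fix an integer $\Gamma\ge\gamma\sqrt k$. Write $z=(v_j,\eta_j)_{j=1}^k\in[-1,1]^{k^2}$, with $v_j\in\mathbb R^m$ and $\eta_j\in\mathbb R^p$. Apply Theorem 4 to

$$E=\Big\{z:\ |v_j|=1\text{ for all }j,\quad\sum_{j=1}^kw(v_j,\Gamma\eta_j)\ge0\text{ for all }w\in\mathcal K\Big\}.$$

It suffices to test rational $w$, so $E$ is effectively closed when these are enumerable. Since $\mathcal K$ is open, each $w\in\mathcal K$ has $w-\delta|u|^2\in\mathcal K$ for some $\delta>0$. Hence the sum is strictly positive on $E$, and $w(u,\mathbf Du)\ge\delta|u|^2$.

Let $L=kN$, and extend $(v_l,\eta_l)$ periodically to $1\le l\le L$. Put $\rho_l=l/L$, and let $\pi_l$ be probabilities proportional to $\rho_l^{-2}$. Let $\chi_l(u)$ be the interpolating polynomial in $|u|^2$ that equals $1$ at $|u|=\rho_l$ and vanishes at $u=0$ and at the other levels. The state is $x=(z,e,r,q)$, and

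$$\begin{aligned}\dot z&=-\hat\Pi(x,u)\,z,\\ \dot e_l&=-e_l+\kappa\chi_l(u)&&(l\le L),\\ \dot r_l&=-r_l+\kappa\chi_l(u)\,v_l^\top u,\qquad\dot q_l=-q_l+r_l&&(l\le N),\\ y&=\mathbf Du+\sum_{l=1}^L\chi_l(u)\,(v_l^\top u)\,(\Gamma\eta_l-\mathbf Dv_l),\end{aligned}$$

where

$$\hat\Pi=\Pi\big(\theta,z,\Lambda q,\Lambda(r-q)\big)+\sum_{l=1}^L\Big[(|v_l|^2-1)^2+(e_l-\kappa\pi_l)^2\Big]+\prod_{l=1}^L|u-\rho_lv_l|^2|u+\rho_lv_l|^2 .$$

Choose a rational $\kappa\in(0,1]$ small enough that the cube is invariant. Then choose an integer $\Lambda\ge4\Lambda_0/\min_l(\kappa\pi_l\rho_l)$. The function $\hat\Pi(x,0)$ is positive on the cube, so (2) holds. If all $|v_l|=1$, then

$$u=\pm\rho_lv_l\quad\Longrightarrow\quad(u,y)=\pm\rho_l(v_l,\Gamma\eta_l). \tag{4}$$

**$\mathcal K\subset\mathcal D$.** Fix $w\in\mathcal K$. We claim that for some integer $\tau$, every trajectory with $\int_0^\tau\hat\Pi\le1/\tau$ has $\int_0^\tau w\ge0$.

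Otherwise, take a counterexample for each $\tau$. Along a subsequence, $z(t)$ tends uniformly to a constant $z$, and the time distribution of $u$ tends weakly to a probability measure $\mu$. Theorem 4(ii) gives $z\in E$. The product term in $\hat\Pi$ forces $\mu$ onto the points $\pm\rho_lv_l$. Averaging the equation for $e_l$ gives $\int\chi_l\,d\mu=\pi_l$. By (4), the time average of $w$ tends to

$$\sum_{l=1}^L\pi_l\rho_l^2\,w(v_l,\Gamma\eta_l). \tag{5}$$

This is a positive multiple of $\sum_{j\le k}w(v_j,\Gamma\eta_j)>0$, which proves the claim.

Since $|y-\mathbf Du|\le C|z||u|$, there is $\delta'\in(0,1)$ such that $w\ge0$ whenever $|z|\le\delta'$. The norm $|z|$ is nonincreasing, and $\int\hat\Pi\le\log(k/\delta')$ over the initial interval on which $|z|>\delta'$. Cut that interval into blocks of length $\tau$. At most $\tau\log(k/\delta')+1$ blocks are incomplete or have $\int\hat\Pi>1/\tau$. As $w$ is bounded, $w\in\mathcal D$.

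**$\mathcal D\subset\overline{\mathcal K}$.** Let $w\notin\overline{\mathcal K}$. There is a symmetric matrix $Z$ that pairs negatively with $w$ and nonnegatively with all of $\mathcal K$. Then $Z\succeq0$ and $\operatorname{tr}Z_{yy}\le\gamma^2\operatorname{tr}Z_{uu}$. Normalize so that $\operatorname{tr}Z_{uu}=k$.

Write $Z=XX^\top$ with $X$ square, and let $X_u$ be its input rows. The matrix $X_u^\top X_u$ has trace $k$, so it is orthogonally similar to a matrix with unit diagonal. After multiplying $X$ by that orthogonal matrix, its columns have the form $(v_j,\Gamma\eta_j)$ with $|v_j|=1$ and $|\eta_j|\le1$. They define a point $z\in E$ at which (5) is negative.

Let $\Lambda q$ be the curve of Theorem 4(i) for this constant $z$, and set $r=q+\dot q$ and $e_l=\kappa\pi_l$. Give the input $\pm\rho_lv_l$ the weight $\pi_l(1\pm\sigma_l(t))/2$, where

$$\sigma_l=\frac{\ddot q_l+2\dot q_l+q_l}{\kappa\pi_l\rho_l}\in[-1,1]\quad(l\le N),\qquad\sigma_l=0\quad(l>N).$$

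This is a relaxed trajectory with $\hat\Pi\equiv0$, and its mean supply is the negative constant (5). By relaxation, $w\notin\mathcal D$.

Thus $\mathcal K\subset\mathcal D\subset\overline{\mathcal K}$, and convexity gives $\mathcal D^\circ=\mathcal K$. The system is rational whenever $\theta$ and $\mathbf D$ are. ∎

### 4.3 The possible gains

**Theorem 9.** *A pair $(a,b)$ of real numbers equals $(\gamma_0,\gamma_\Omega)$ for some stable rational system if and only if $0\le a\le b$, $a$ is computable from below, and $b$ is computable from above.*

*Every such pair is realized by a control affine system*

$$\dot x=f(x)+\mathbf Bu,\qquad y=\Gamma x_nu, \tag{6}$$

*that satisfies (2), where $n$, $m$ and a bound on $\deg f$ are absolute constants. Its gain from rest remains $a$ when the amplitude bound on $u$ is removed. For $a>0$, the system can be computed from indices of $a$ and $b$, a rational $a_0\in(0,a]$, and an integer $\Gamma\ge b$.*

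Here the last state acts as a variable gain. Lemma 5 determines how high inputs can raise it from rest. Theorem 4 determines how high they can hold it.

*Proof.* **Necessity.** Lemma 3 gives $\gamma_0\le\gamma_\Omega<\infty$. Rational piecewise constant inputs are dense in $\mathcal L_2$, and their responses can be computed to any accuracy. So $\gamma_0$ is computable from below.

If $\gamma>\gamma'>\gamma_\Omega$, then $\gamma^2|u|^2-|y|^2$ is the sum of $\frac{\gamma}{\gamma'}(\gamma'^2|u|^2-|y|^2)$ and a positive definite form. Hence, for $\gamma>0$, it lies in $\mathcal D^\circ$ exactly when $\gamma>\gamma_\Omega$. By Theorem 7, $\gamma_\Omega$ is computable from above.

**Construction.** Scaling the output, assume $b\le1$ and $\Gamma=1$. Apply Theorem 4 with $d=1$ to the effectively closed set $E=[-b,b]$. Take $\ell_0,\ell_1$ from Lemma 5, or take them zero if $a=0$. The state is $x=(r,q,v,\xi,\zeta)$, with $v=(v_{\rm in},v_{\rm out},v_1,\dots,v_k)$. The input is $u=(u',u'')$, the output is $y=\zeta u$, and

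$$\begin{aligned}\dot r&=-r+u',\qquad\dot q=-q+r,\qquad\dot v=-v+u'',\\ \dot\xi&=-\xi+\kappa\sum_{j=1}^kv_jA_j\xi+\kappa v_{\rm in}^2\,\psi(0),\\ \dot\zeta&=\kappa v_{\rm out}^2(1-\zeta^2)(\ell_1-\zeta\ell_0)^\top\xi-\Pi\big(\theta,\zeta,\Lambda q,\Lambda(r-q)\big)\,\zeta.\end{aligned} \tag{7}$$

Here $\kappa>0$ is a small rational and $\Lambda$ is a large integer. For small $\kappa$, the cube is invariant, $\kappa\|\sum_jv_jA_j\|\le\frac12$, and

$$x^\top f(x)\le-\tfrac12\big(|r|^2+|q|^2+|v|^2+|\xi|^2\big)-\Pi\zeta^2 .$$

Since $\zeta^2\le1$ and $|r|^2+|q|^2+\Pi$ is positive on the cube, (2) follows.

Write $\bar v=(v_1,\dots,v_k)$. Because $\partial_j\psi=A_j\psi$, the solution with $\xi(0)=0$ is

$$\xi^0(t)=\kappa\int_0^te^{-(t-s)}\,v_{\rm in}(s)^2\,\psi\Big(\kappa\int_s^t\bar v\Big)\,ds. \tag{8}$$

Thus $\ell_0^\top\xi^0\ge0$ and $|\ell_1^\top\xi^0|\le a\,\ell_0^\top\xi^0$. Any other solution in the cube with the same $v$ differs from $\xi^0$ by $O(e^{-t/2})$. Hence, wherever $|\zeta|>a$,

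$$\tfrac{d}{dt}|\zeta|\le C_1e^{-t/2}-\Pi|\zeta|, \tag{9}$$

where $C_1$ is independent of the trajectory and can be taken as $0$ from rest.

**$\gamma_0\le a$.** From rest, (9) gives $|\zeta|\le a$. This argument does not use the amplitude bound.

**$\gamma_0\ge a$.** Assume $a>0$, and fix $\alpha$ with $a'=\ell_1^\top\psi(\alpha)/\ell_0^\top\psi(\alpha)>0$. Choose a smooth signal $v$ that vanishes for $t\le1$, is periodic afterwards, and has small amplitude and derivative. Each period has four disjoint phases:

1. a pulse in $v_{\rm in}$;
2. a motion of $\kappa\int\bar v$ from $0$ to $\alpha$;
3. a pulse in $v_{\rm out}$;
4. a motion of $\kappa\int\bar v$ back to $0$.

By (8), during every third phase $\xi$ is a multiple of $\psi(\alpha)$, with a coefficient bounded below by a positive constant.

Solve the last equation of (7) without its $\Pi$ term. It reads $\dot\zeta=\lambda(t)(1-\zeta^2)(a'-\zeta)$ with $\lambda\ge0$ and $\int\lambda=\infty$. So $\zeta$ increases from $0$ to $a'$ and stays in $E$. For small $\kappa$, it has $|\dot\zeta|,|\ddot\zeta|\le1$, uniformly in $\alpha$.

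Take the curve of Theorem 4(i) for this $\zeta$. Multiply it by a fixed smooth cutoff that is $0$ near $t=0$ and $1$ for $t\ge1$, and call the result $\Lambda q$. For large $\Lambda$, the input $u'=\ddot q+2\dot q+q$ is admissible. The product $\Pi\zeta$ vanishes at all times, so we have a trajectory of (7) from rest. Its input has infinite energy and $\zeta\to a'$. Hence $\gamma_0\ge a'$, and $a'$ can be arbitrarily close to $a$.

**$\gamma_\Omega\ge b$.** Take $v=0$, $\xi=0$ and $\zeta\equiv b$, with $\Lambda q$ given by Theorem 4(i). Then $y=bu$. The state stays away from the origin, so $u$ has infinite energy by Lemma 3(a).

**$\gamma_\Omega\le b$.** Let $\gamma>\gamma'>b$. It suffices to find $T$ such that $|\zeta(t)|\le\gamma$ for all $t\ge T$ and all trajectories. Suppose instead that $|\zeta_j(t_j)|>\gamma$ with $t_j\to\infty$.

By (9), the uniformly bounded functions $\phi_j=\max(|\zeta_j|,a)+2C_1e^{-t/2}$ are nonincreasing. For large $j$, it follows that $|\zeta_j|\ge\gamma'$ and $\dot\phi_j\le-\gamma'\Pi$ on $[t_j/2,t_j]$. Cut this interval into $\lceil\sqrt{t_j}\rceil$ equal pieces. On one of them, $\phi_j$ drops by $O(t_j^{-1/2})$.

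The lengths of these pieces tend to infinity, and $\int\Pi\to0$ on them. Along a subsequence, $\zeta_j$ tends uniformly on them to a constant of modulus at least $\gamma'$. That constant is not in $E$, which contradicts Theorem 4(ii). ∎

**Remark 10.** The inputs used for the lower bounds can be made as small as desired. This gives two variants.

- *No feedthrough.* Add a state $\dot v_*=-v_*+u_*$ and use the output $y=\Gamma\zeta v_*$. The same arguments, with $u_*\equiv1$ for the lower bound, give $a/2\le\gamma_0\le\gamma_\Omega\le b$.
- *One input and one output.* Substitute $u_j=\nu^{2j-1}$ and use $y=\Gamma\zeta\nu$. The convex hull of this curve of inputs contains a neighborhood of $0$, so relaxation gives the same pair $(a,b)$. This system is not control affine.

## 5 Limits on solution guarantees

**Corollary 11.** *Consider stable rational systems of the form (6), with the fixed dimensions and degree of Theorem 9.*

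*(a) An algorithm produces lower bounds converging to $\gamma_0$ and upper bounds converging to $\gamma_\Omega$. It therefore computes the gain to any accuracy whenever $\gamma_0=\gamma_\Omega$.*

*(b) For no $K\ge1$ is there an algorithm that halts on every such system and returns a number in $[\gamma_0/K,\,K\gamma_\Omega]$.*

*(c) Fix a rational $\gamma>1$. Every such system with $\gamma_0=\gamma_\Omega=1$ has a certificate for the gain bound $\gamma$. No computable function of the system's description bounds the number of simplices required.*

Part (b) covers every notion of gain that lies between $\gamma_0$ and $\gamma_\Omega$.

*Proof.* Part (a) is the necessity argument of Theorem 9, which is uniform in the system.

For (b) and (c), fix an integer $\Gamma>\max(K^2,\gamma)$. Given a Turing machine, let $a=\Gamma$ if it halts with output $1$, and $a=1$ otherwise. Let $b=1$ if it halts with output $0$, and $b=\Gamma$ otherwise. Then $a\le b$, and indices of $a$ and $b$ can be computed from the machine. Theorem 9 produces a system whose gains are both $1$ if the output is $0$, and both $\Gamma$ if the output is $1$.

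An algorithm as in (b) would separate these two sets of machines, which is impossible.

In (c), certificates exist by Theorem 7. By Tarski–Seidenberg, one can decide whether a certificate with at most a given number of simplices exists. A computable bound would therefore separate the two sets as well. ∎

The proof of (c) applies to any effective sequence of sound, decidable tests. Examples are the LMIs of [1] on finer triangulations and sum of squares programs of increasing degree. Either some system of gain $1$ fails every test for the bound $\gamma$, or the index of the first successful test has no computable bound.

## 6 Examples

### 6.1 One system with two uncomputable gains

Let $a=\sum4^{-e}$, summed over the indices $e\ge1$ of halting Turing machines. This number is at most $\frac13$ and is computable from below, but it is not computable. Theorem 9 gives one rational control affine system with $\gamma_0=a$ and $\gamma_\Omega=1-a$. Simulation converges to the first gain and certificates converge to the second. Neither does so at a computable rate.

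### 6.2 Supply rates with no LMI description

In (7), take $\ell_0=\ell_1=0$, and let $\theta$ be a rational code of the Cantor set $E\subset[0,1]$. A supply rate whose three matrices are multiples of the identity equals $\varphi(\zeta)|u|^2$ for a quadratic polynomial $\varphi$.

If $\varphi$ is negative somewhere on $E$, holding $\zeta$ there shows that $w\notin\mathcal D$. If $\varphi>0$ on $E$, then $\varphi>0$ on a neighborhood of $E$, which contains $0$. By Theorem 4(ii), $\zeta$ stays in this neighborhood on long blocks with small $\int\Pi$. The block count in the proof of Theorem 8 then gives $w\in\mathcal D$.

So the closure of this slice of $\mathcal D$ is the cone of quadratics that are nonnegative on $E$. The set $E$ consists exactly of the points of $[0,1]$ at which all these quadratics are nonnegative. Since $E$ is not semialgebraic, neither is $\mathcal D$. No finite LMI, even with auxiliary variables, describes the supply rates of this control affine system.

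## 7 Conclusion

For stable polynomial systems on an invariant cube, the strict supply rates form an arbitrary open convex cone, subject to two elementary conditions. For rational systems, refining a storage function eventually certifies every strict supply rate, and no algorithm can in general tell when to stop.

The constructions have large dimension and rely on exact algebraic relations, so they do not show that typical or low-dimensional models are hard. Three problems remain open: classifying the cones of control affine systems with prescribed $m$ and $p$, classifying the cones for dissipativity from rest, and finding the smallest dimension in which the gain is uncomputable.

## Appendix A. Proof of Theorem 7

Write $\omega=(x,u)$.

**Sufficiency.** Along a trajectory, $V(x(t))$ is Lipschitz. At almost every time with $x(t)\in\sigma$, its derivative equals the left side of (3). Hence $\int(w-\epsilon|\omega|^2)\ge\min V-\max V$. Since $|(u,y)|\le C|\omega|$, all nearby supply rates lie in $\mathcal D$.

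**Necessity.** Let $w\in\mathcal D^\circ$, so that $w-\delta|u|^2\in\mathcal D$ for some $\delta>0$. By Lemma 3(a), there are a rational $\epsilon>0$ and $\beta>0$ such that

$$g(\omega)=w(u,H(x,u))-6\epsilon|\omega|^2$$

satisfies $\int g\ge-\beta$ along all trajectories. The function $g$ is $\mathcal C^2$, with $g(0)=0$ and $\nabla g(0)=0$. The matrix $\mathbf A=\partial_xF(0,0)$ is Hurwitz by exponential stability.

*Step 1: loops have nonnegative cost.* A *path* is a Lipschitz curve $x$ in $\Omega$ together with an input $u$. Its defect is $d=\dot x-F(x,u)$, and its cost is

$$J=\int\big(g+\epsilon|\omega|^2+K|d|^2\big)\,dt .$$

We show that for large $K$, every path from $0$ to $0$ has $J\ge0$.

Extend the path by zero to $[0,\infty)$, and put $E_0=4\beta/\epsilon$. If its energy $\int|\omega|^2$ is at most $E_0$, treat it as one piece. Otherwise, cut it into pieces with energies in $[E_0/2,E_0]$.

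On each piece, let $\tilde x$ be the true trajectory with the same initial state and input. The difference $e=x-\tilde x$ satisfies $\dot e=(\mathbf A+\Delta(t))e+d$, where $\|\Delta\|\le C(|\omega|+|\tilde x|)$. By Lemma 3(a), $\int\|\Delta\|^2$ is bounded independently of the piece. Let $Y(e)$ be a quadratic Lyapunov function for $\mathbf A$ with derivative $-2|e|^2$. Then

$$\dot Y\le-|e|^2+C\|\Delta\|^2Y+C|d|^2 .$$

Gronwall's inequality gives $\int|e|^2\le C\int|d|^2$. Therefore, for large $K$,

$$\int|g(x,u)-g(\tilde x,u)|\le C\int(|\omega|+|e|)|e|\le\frac\epsilon2\int|\omega|^2+K\int|d|^2 .$$

In the one-piece case, $\int g(\tilde x,u)\ge0$ by Lemma 3(b). Otherwise, $\int g(\tilde x,u)\ge-\beta\ge-\frac\epsilon2\int|\omega|^2$ on each piece. In both cases $J\ge0$.

*Step 2: a Lipschitz storage function.* Let $V_0(x)$ be the infimum of $J$ over paths from $0$ to $x$. The segment from $x$ to $x'$, traversed with $u=0$ at speed $\varrho=\max(|x|,|x'|)$, costs at most $C\varrho|x-x'|$. With Step 1, this shows that $V_0$ is finite, that $V_0(0)=0$, and that $|V_0(x)-V_0(x')|\le C\varrho|x-x'|$. Appending short true trajectories gives, for almost every $x$ and all $u$,

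$$\nabla V_0^\top F\le g+\epsilon|\omega|^2,\qquad|\nabla V_0|\le C|x|. \tag{10}$$

Letting $x\to0$ gives $g(0,u)+\epsilon|u|^2\ge0$.

*Step 3: a quadratic storage function near the origin.* Apply Step 1 to a scaled loop $(\varrho x,\varrho u)$, divide by $\varrho^2$, and let $\varrho\to0$. Loops then have nonnegative cost also for the linearization of $F$ and the quadratic part of $g$. Step 2 yields a finite continuous value function for this linearized problem.

Paths on $(-\infty,0]$ that are initially at rest form a vector space, and the linearized cost is a quadratic form on it. So the value function obeys the parallelogram law and equals $x^\top\mathbf P_0x$ for a symmetric $\mathbf P_0$. The linearized form of (10) and Taylor's theorem give

$$2x^\top\mathbf P_0F\le g+2\epsilon|\omega|^2 \tag{11}$$

for $|\omega|\le\varrho_1$, with some $\varrho_1>0$. For $|\omega|\ge\varrho_1$, the last inequality of Step 2 shows that the right side exceeds the left by at least $\epsilon\varrho_1^2-C|x|$. Hence (11) holds for all $u\in U$ when $|x|\le\varrho_0$, for some $\varrho_0>0$.

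*Step 4: gluing and interpolation.* Let $\chi(x)$ be $\lambda\log(\varrho_0/|x|)$ truncated to $[0,1]$. Put $V_1=\chi\,x^\top\mathbf P_0x+(1-\chi)V_0$. Since $|\nabla\chi|\le\lambda/|x|$ and both functions are $O(|x|^2)$, a small $\lambda>0$ gives $\nabla V_1^\top F\le g+3\epsilon|\omega|^2$ almost everywhere. Also, $V_1$ is quadratic on a ball $|x|\le2\varrho_2$.

Let $\phi$ be an even smooth probability density supported in $\Omega$, and set

$$V_2(x)=\int V_1\big((1-\tau)x+\tau s\big)\,\phi(s)\,ds .$$

For small $\tau$, this smooth function equals $(1-\tau)^2x^\top\mathbf P_0x+V_2(0)$ on $|x|\le\varrho_2$. The inequality changes by $O(\tau)|\omega|^2$ there and by $O(\tau)$ elsewhere. So $\nabla V_2^\top F\le g+4\epsilon|\omega|^2$ for small $\tau$.

Put $\mathbf P=(1-\tau)^2\mathbf P_0$, and let $W$ be the CPA interpolant of $V_2-V_2(0)-x^\top\mathbf Px$. As the grid is refined, the gradient error tends to zero uniformly, and $W$ vanishes on $|x|\le\varrho_2/2$. Fix a fine grid, and round $\mathbf P$ and the nonzero vertex values to nearby rationals. Then

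$$\nabla V^\top F\le g+5\epsilon|\omega|^2=w-\epsilon|\omega|^2$$

on every simplex, which is (3). ∎
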